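# A short proof of the RobustML cost guarantee, with two repairs to its pseudocode

Claude

*Autonomous unpublished manuscript*

**Keywords:** consistency and robustness; learning-augmented algorithms; online algorithms; switching costs

#### Abstract

The RobustML algorithm of Christianson et al. (2025) switches between a machine-learned dispatch policy and a trusted baseline. Their main theorem bounds its cost against both policies, assuming nonnegative costs and a bound on the distance between the policies' decisions. We give a short proof with the same constants, in which both bounds follow from one cost inequality and one count of switches. The proof does not expand the cost over phases or distinguish cases by the final state. It concerns the algorithm with two small repairs: the switching test also runs in the first round, and a flag records which policy is being followed. We show that the robustness bound is false if either repair is omitted. For the pseudocode exactly as printed, we prove the consistency bound unchanged and the robustness bound with two explicit correction terms.

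#### Impact Statement

A safeguard for machine-learned dispatch is easier to trust when its guarantee is easy to check. This note reduces the verification of one such guarantee to a few lines and identifies two implementation details on which it depends.

# 1. Introduction

Generators that balance wind and solar production pay both for fuel and for changing their output. A machine-learned policy can manage these costs quickly, but it may perform badly on inputs unlike its training data. *Learning-augmented algorithms* (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018) address this risk with two guarantees. *Consistency* keeps the cost close to that of the learned policy, and *robustness* limits the cost when that policy fails.

For problems with switching costs, Antoniadis et al. (2020) combine two policies deterministically at a cost within a factor of 9 of the better one. Christianson et al. (2022) obtain consistency arbitrarily close to 1 for convex costs when the policies stay a bounded distance apart, and Christianson et al. (2023) obtain such consistency for metrical task systems using randomization. RobustML (Christianson et al., 2025) is a deterministic algorithm for the bounded-distance setting that needs no convexity. Its guarantee is Theorem 3.1 of that paper.

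The simplest earlier proof known to us is the one in Section 6 of that paper. For consistency, it expands the cost along two interlaced sequences of switching times, treats executions that end on the learned policy, and leaves the other ending as similar. For robustness, it treats the two endings separately and divides one of them into two further alternatives.

#### 1.1. Contributions

*First*, we give a proof that needs neither this expansion nor these cases. The key is to cut the horizon at the last time when the baseline's cumulative cost is at least $\delta$ times the learned policy's, where $\delta$ is a parameter of the algorithm. This time is defined without reference to the execution, and after it the algorithm can switch at most once.

The ingredients have precedents. The charging of switches and the consistency estimate for rounds spent on the baseline come from Christianson et al. (2025), and we prove both here. Cutting the horizon at a time when the baseline's cost controls the learned policy's also occurs in the analysis of BdInterp by Christianson et al. (2022). Our contribution is an arrangement of these ideas in which one argument covers every execution.

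*Second*, we show that the printed pseudocode can violate the robustness bound, either in its first round or after the two policies choose the same point. The theorem as literally printed is therefore false. We prove it with its original constants after repairing these two details (Theorem 3.1). We also bound the cost of the unrepaired pseudocode on every instance (Proposition 4.1).

# 2. Model and Preliminaries

A decision-maker starts at a point $\mathbf x_0$ of a normed space. In each round $t=1,\dots,T$, it sees a function $f_t$ with values in $[0,\infty)$, chooses $\mathbf x_t$, and pays
$$f_t(\mathbf x_t)+\|\mathbf x_t-\mathbf x_{t-1}\|.$$
In generation dispatch, these terms are the fuel cost and the ramping cost. No convexity or continuity is assumed.

Two online policies are given. The learned policy ML chooses $\mathbf a_t$, and the baseline Greedy chooses $\mathbf r_t$. In the application $\mathbf r_t$ minimizes $f_t$, but the proofs allow any baseline. Throughout, we assume
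$$\mathbf a_0=\mathbf r_0=\mathbf x_0,\qquad \|\mathbf a_t-\mathbf r_t\|\le D\quad\text{for all }t. \tag{2.1}$$

Write $C_{\rm ALG}(s,t)$ for the cost of a policy ALG in rounds $s,\dots,t$, with empty sums equal to zero, and $C_{\rm ALG}$ for its total cost. We abbreviate
$$A_t=C_{\rm ML}(1,t),\qquad R_t=C_{\rm Greedy}(1,t).$$
Both sequences are nondecreasing, and $A_0=R_0=0$.

# 3. Algorithm

RobustML follows ML whenever $R_t\ge\delta A_t$. Otherwise it prefers Greedy, but it leaves ML only once ML has paid at least $2D/\epsilon$ since the previous departure, or since the start.

> **Algorithm 1:** RobustML$(\epsilon,\delta)$ of Christianson et al. (2025), with the two repairs discussed in Section 4.
>
> 1. $s\leftarrow1$; mode $\leftarrow$ ML
> 2. **for** $t=1,\dots,T$ **do**
> 3. &emsp;Observe $f_t$, $\mathbf a_t$ and $\mathbf r_t$
> 4. &emsp;**if** $R_t\ge\delta A_t$ **then** mode $\leftarrow$ ML
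> 5. &emsp;**else if** mode $=$ ML and $C_{\rm ML}(s,t)\ge 2D/\epsilon$ **then** mode $\leftarrow$ Greedy and $s\leftarrow t+1$
> 6. &emsp;Play $\mathbf x_t\leftarrow\mathbf a_t$ if mode $=$ ML, and $\mathbf x_t\leftarrow\mathbf r_t$ otherwise

A round is an *ML round* or a *Greedy round* according to the policy followed in line 6. A change of mode is a *switch*. It is a *departure* if the new mode is Greedy, and a *return* if the new mode is ML.

**Theorem 3.1.** *For nonnegative costs $f_t$, policies satisfying (2.1), and all $\epsilon,\delta>0$, the cost of Algorithm 1 satisfies*
$$C_{\rm RobustML}\le\min\left\{(1+\epsilon+\delta)\,C_{\rm ML},\ \left(1+\frac{1+\epsilon}{\delta}\right)C_{\rm Greedy}+\left(1+\frac2\epsilon\right)D\right\}.$$

The proof, in Section 6, divides the cost into three parts and bounds each part twice. The two bounds of the theorem are the column sums below.

| Part of the cost | Bound against ML | Bound against Greedy |
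|---|---|---|
| Following ML | $A_T$ | $R_T/\delta+2D/\epsilon$ |
| Switching | $\epsilon A_T$ | $\epsilon R_T/\delta+D$ |
| Following Greedy | $\delta A_T$ | $R_T$ |

# 4. Examples and Discussion

The pseudocode printed by Christianson et al. (2025) sets $s\leftarrow1$ and $\mathbf x_1\leftarrow\mathbf a_1$. In each round $t\ge2$, it applies one of two rules.

- **(a)** If $\mathbf x_{t-1}=\mathbf a_{t-1}$, it tests whether $R_t<\delta A_t$ and $C_{\rm ML}(s,t)\ge2D/\epsilon$. If both hold, it plays $\mathbf r_t$ and sets $s\leftarrow t+1$. Otherwise it plays $\mathbf a_t$.
- **(b)** If $\mathbf x_{t-1}\ne\mathbf a_{t-1}$, it plays $\mathbf r_t$ when $R_t<\delta A_t$, and $\mathbf a_t$ otherwise.

Algorithm 1 uses these same rules, with two repairs. It applies rule (a) in round 1 as well. It also chooses between (a) and (b) by the policy last followed, instead of by comparing positions.

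The published proof implicitly relies on such repairs. Its inequality (6.6) infers that the baseline's cost is at least $\delta A_t$ whenever the algorithm passes from $\mathbf r_{t-1}$ to $\mathbf a_t$. For the printed rules, this can fail when $t=1$ or, more generally, when $\mathbf a_{t-1}=\mathbf r_{t-1}$.

Two examples show that neither repair can be omitted. Fix any $\epsilon,\delta,D>0$, and work on the real line with $\mathbf x_0=0$ and $f_t(x)=K|x|$, where $K>0$. Greedy stays at $0$ and pays nothing, so the claimed robustness bound is $(1+2/\epsilon)D$.

**Example 1 (the first round).** Let $T=1$, $\mathbf a_1=D$ and $K>2/\epsilon$. Playing $\mathbf a_1$ unconditionally costs $(1+K)D$, which exceeds the bound.

**Example 2 (coinciding decisions).** Let $K=1$, and choose $0<\eta\le D$ with $3\eta<2D/\epsilon$. Let ML play $0$ in odd rounds and $\eta$ in even rounds. It pays nothing in round 1, $\eta$ in each later odd round, and $2\eta$ in each even round.

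Both policies are at $0$ in odd rounds, so the printed pseudocode uses rule (a) in every even round. If it plays $\mathbf r_t$ in an even round $t$, it sets $s\leftarrow t+1$. In round $t+2$ it then finds $C_{\rm ML}(s,t+2)\le3\eta<2D/\epsilon$ and plays $\eta$. Thus at least one of any two consecutive even rounds costs $2\eta$. The total cost is at least $2\eta\lfloor T/4\rfloor$, which is unbounded in $T$.

These are the only two ways in which the printed statement can fail.

**Proposition 4.1.** *Under the assumptions of Theorem 3.1, let $J$ be the number of rounds $1\le t<T$ with $\mathbf a_t=\mathbf r_t$. The printed pseudocode satisfies the first bound of Theorem 3.1. It satisfies the second bound after adding*
$$\max\left\{0,\ A_1-\frac{2D}{\epsilon}\right\}+J\left(1+\frac2\epsilon\right)D.$$
*In particular, it satisfies both bounds unchanged if $A_1\le2D/\epsilon$ and $J=0$.*

This is proved in Section 7 and is not needed for Theorem 3.1.

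# 5. Conclusions

With its two repairs, RobustML owes its guarantee to three facts. Switches are paid for by ML's cost, Greedy is followed only when $R_t<\delta A_t$, and no return occurs while that inequality holds. The proof uses the norm only as a distance, so Theorem 3.1 also holds in every metric space.

# 6. Proof of Theorem 3.1

Let $L$ be the sum of ML's own costs over the ML rounds, and $G$ the sum of Greedy's own costs over the Greedy rounds. Let $N_t$ count the switches in rounds $1,\dots,t$.

In a round without a switch, the algorithm pays what the policy it follows pays. By the triangle inequality, a switch in round $t$ adds at most $\|\mathbf a_{t-1}-\mathbf r_{t-1}\|\le D$. Hence
$$C_{\rm RobustML}\le L+DN_T+G. \tag{6.1}$$

Each departure ends an interval of rounds, beginning at $s$, on which ML pays at least $2D/\epsilon$. The update of $s$ makes these intervals disjoint. Switches alternate, starting with a departure, so at least half of those made by any time $t$ are departures. Thus $A_t\ge(N_t/2)(2D/\epsilon)$, that is,
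$$DN_t\le\epsilon A_t\qquad(0\le t\le T). \tag{6.2}$$

**Consistency.** If $u$ is the last Greedy round, then $G\le R_u<\delta A_u\le\delta A_T$ by line 4. If there is none, $G=0$. Since $L\le A_T$, (6.1) and (6.2) give $C_{\rm RobustML}\le(1+\epsilon+\delta)A_T$.

**Robustness.** Let $\tau\in\{0,\dots,T\}$ be the last time with $R_\tau\ge\delta A_\tau$; time $0$ always qualifies. No return occurs after $\tau$. Therefore $N_T\le N_\tau+1$, and the ML rounds after $\tau$, if any, form a single run $\tau+1,\dots,v$. In round $v$ we have $s\le\tau+1$ and line 5 does not trigger a departure, so $C_{\rm ML}(\tau+1,v)\le C_{\rm ML}(s,v)<2D/\epsilon$. Hence $L\le A_\tau+2D/\epsilon$. Since $G\le R_T$, (6.1) and (6.2) give
$$C_{\rm RobustML}\le\left(A_\tau+\frac{2D}{\epsilon}\right)+(\epsilon A_\tau+D)+R_T.$$
Substituting $A_\tau\le R_\tau/\delta\le R_T/\delta$ yields the second bound. ∎

# 7. Proof of Proposition 4.1

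Label each round ML or Greedy according to which assignment, $\mathbf x_t\leftarrow\mathbf a_t$ or $\mathbf x_t\leftarrow\mathbf r_t$, is executed. Label time $0$ as ML. Define switches as changes of label, and define $L$, $G$, $N_t$ and $\tau$ as in Section 6.

Every departure goes through rule (a), and any other update of $s$ only moves it forward. Every Greedy round has $R_t<\delta A_t$. The proofs of (6.1), (6.2) and consistency therefore apply unchanged.

For robustness, consider an ML round $t>\tau$ with $t\ge2$. Since $R_t<\delta A_t$, it must use rule (a), and so
$$\mathbf x_{t-1}=\mathbf a_{t-1}\qquad\text{and}\qquad C_{\rm ML}(s,t)<2D/\epsilon. \tag{7.1}$$
If this round is a return, then $\mathbf r_{t-1}=\mathbf x_{t-1}=\mathbf a_{t-1}$. There are thus at most $J$ returns after $\tau$, and their charges of $D$ may be dropped from (6.1). It follows that after $\tau$ there are at most $J+1$ departures and at most $J+1$ maximal runs of ML rounds.

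Because $s$ changes only in Greedy rounds, throughout a run it is at most the first round of that run. Applying (7.1) in the run's last round shows that ML pays less than $2D/\epsilon$ on the run. The only possible exception is a run consisting of round 1 alone, on which ML pays $A_1$. The total cost is therefore at most
$$A_\tau+(J+1)\frac{2D}{\epsilon}+\max\left\{0,\ A_1-\frac{2D}{\epsilon}\right\}+\epsilon A_\tau+(J+1)D+R_T.$$
Substituting $A_\tau\le R_T/\delta$ completes the proof. ∎
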